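# A Simpler Analysis of Selective Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret and query bounds of Orabona and Cesa-Bianchi (2011) for the BBQ selective sampler. One Chernoff bound compares the probability of a sign error, on every round, with the tail of a single shifted exponential random variable. The regret is then bounded by two moments of that variable. The proof needs no bias-variance decomposition, series estimate or union bound, and it removes a logarithmic factor. We also give a self-contained proof of the companion bounds for DGS-Mod.

## 1. Introduction

A selective sampler classifies a stream of instances and sees only the labels it asks for. It is judged by its regret against the Bayes classifier and by its number of queries. When the expected label is linear in the instance, samplers based on regularized least squares (RLS) can control both quantities on arbitrary instance sequences.

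Two such samplers are BBQ (Cesa-Bianchi et al., 2009) and DGS (Dekel et al., 2010; 2012). Orabona and Cesa-Bianchi (2011), henceforth OC, analyzed BBQ and a variant of DGS when the norm of the Bayes classifier is unknown. Later work covers generalized linear models (Agarwal, 2013) and general function classes (Sekhari et al., 2023) with different algorithms.

Our main subject is the BBQ bound, Theorem 1 of OC, for which we know of no proof other than the original. That proof combines two regret decompositions, a bias bound, a concentration bound, a two-term tail estimate used with two different exponents, a union bound, and an estimate of the series $\sum_t e^{-at^\kappa}$. Several of these are imported from earlier papers. Our contributions are the following.

1. We prove Theorem 1 of OC from one tail bound and one pointwise inequality. The only concentration tool is Hoeffding's lemma. No term of the bound increases, and the factor $\ln(5N_T/\delta)$ disappears.

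2. We explain the role of the confidence parameter $\delta$ in that theorem, and recover the high-probability statement that the original proof yields.

3. For completeness, we prove Theorem 2 of OC, on DGS-Mod, including the estimates that OC take from Dekel et al. (2010). This part streamlines the known argument and keeps its outline.

Several ingredients are borrowed. Cesa-Bianchi et al. (2009) already exploit the fact that BBQ's queries do not depend on the labels. The step $|\Delta|\le\Delta^2/\varepsilon$ on queried rounds is due to Dekel et al. (2010), and OC applied it to BBQ. Our Lemma 1 is a fixed-design tail bound of a familiar kind, usually proved by separating bias from noise, as in Theorem 1 of Vakili et al. (2021). Integrating over a random confidence level resembles arguments for bandits (Lattimore & Szepesvári, 2020, Ch. 9). What we add is a direct bound on the sign error, in a form that lets one auxiliary variable handle all rounds.

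## 2. Preliminaries

On round $t$ the learner sees $x_t\in\mathbb R^d$, computes a margin $\widehat\Delta_t=w_t^\top x_t$, and predicts $\operatorname{sgn}\widehat\Delta_t$, where $\operatorname{sgn}0=1$. It then either queries the label $Y_t\in\{-1,+1\}$, in which case $Z_t=1$, or does not, in which case $Z_t=0$.

Until Section 4, the instances form an arbitrary fixed sequence and the labels are independent, with
$$\mathbb E\,Y_t=\Delta_t=u^\top x_t\in[-1,1].$$
The vector $u$ and its norm $U=\|u\|$ are unknown. The first $T$ rounds involve only the span of $u,x_1,\dots,x_T$, so our theorems also hold in any reproducing kernel Hilbert space.

We write $\{\cdot\}$ for the indicator of an event, and set $N_T=\sum_{t\le T}Z_t$ and $T_\varepsilon=\sum_{t\le T}\{|\Delta_t|<\varepsilon\}$. The regret is¹
$$R_T=\sum_{t=1}^T\Big(\mathbb P(Y_t\ne\operatorname{sgn}\widehat\Delta_t)-\mathbb P(Y_t\ne\operatorname{sgn}\Delta_t)\Big).$$
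Let $E_t$ be the event $\Delta_t\widehat\Delta_t\le0$. Given the past, the excess error probability on round $t$ is
$$\rho_t=\tfrac12\big(|\Delta_t|-\Delta_t\operatorname{sgn}\widehat\Delta_t\big)\le|\Delta_t|\,\{E_t\},\tag{1}$$
and $R_T=\sum_{t\le T}\mathbb E\rho_t$.

Define
$$A_t=I+\sum_{s<t}Z_sx_sx_s^\top,\qquad q_t=x_t^\top A_t^{-1}x_t,\qquad r_t=x_t^\top(A_t+x_tx_t^\top)^{-1}x_t=\frac{q_t}{1+q_t},$$
and let $L_T=\ln\det A_{T+1}$. A query multiplies the determinant by $1+q_t=1/(1-r_t)\ge e^{r_t}$. This gives the standard inequality
$$\sum_{t=1}^TZ_tr_t\le L_T.\tag{2}$$

We use Hoeffding's lemma (Hoeffding, 1963): if $Y\in[-1,1]$ has mean $\Delta$, then $\mathbb E\,e^{aY}\le e^{a\Delta+a^2/2}$ for every real $a$.

**Lemma 1.** *Suppose that $Z_1,Z_2,\dots$ are deterministic and that $w_t=A_t^{-1}\sum_{s<t}Z_sY_sx_s$. Let*
$$W=U^2+1+2\xi,$$
*where $\xi$ is an exponential random variable with mean 1. Then, for every $t$,*
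$$\mathbb P(E_t)\le\mathbb P(\Delta_t^2\le r_tW).$$

*Proof.* The claim is trivial if $\Delta_t=0$. Otherwise $q_t>0$, and we set $v=(\Delta_t/q_t)A_t^{-1}x_t$. Then $v^\top A_tv=v^\top A_tu=\Delta_t^2/q_t$, and $E_t$ is the event $\sum_{s<t}Z_sY_s\,v^\top x_s\le0$. By Markov's inequality, independence and Hoeffding's lemma,
$$\begin{aligned}
\mathbb P(E_t)&\le\mathbb E\exp\Big(-\sum_{s<t}Z_sY_s\,v^\top x_s\Big)\\
&\le\exp\Big(\tfrac12v^\top(A_t-I)v-v^\top(A_t-I)u\Big)\\
&=\exp\Big(v^\top u-\tfrac12\|v\|^2-\frac{\Delta_t^2}{2q_t}\Big)
\le\exp\Big(\frac{U^2+1-\Delta_t^2/r_t}{2}\Big).
\end{aligned}$$
The last step uses $v^\top u-\frac12\|v\|^2\le\frac12U^2$, together with $1/q_t=1/r_t-1$ and $\Delta_t^2\le1$. The minimum of 1 and the last expression equals $\mathbb P(W\ge\Delta_t^2/r_t)$. □

¹ OC write the two error probabilities as $\mathbb P(Y_t\widehat\Delta_t<0)$ and $\mathbb P(Y_t\Delta_t<0)$. We make ties explicit so that the Bayes classifier is not credited with zero error when $\Delta_t=0$. When $\Delta_t\neq0$, the upper bound in (1) holds under either convention.

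## 3. A new proof for the BBQ algorithm

> **Algorithm 1: BBQ**, with parameter $\kappa\in[0,1]$. On each round $t$:
> 1. Predict using $w_t=A_t^{-1}\sum_{s<t}Z_sY_sx_s$.
> 2. Query $Y_t$ if and only if $r_t>t^{-\kappa}$.

The query rule never looks at a label, so Lemma 1 applies. If $\kappa=0$, no label is queried and the regret bound of OC is vacuous. We therefore take $\kappa>0$.

**Theorem 1.** *Run BBQ with $\kappa\in(0,1]$, and let $p=1/\kappa$. For all $T$ and all $\varepsilon>0$, we have $N_T\le T^\kappa L_T$ and*
$$R_T\le\varepsilon T_\varepsilon+\frac{U^2+3}{\varepsilon}L_T+2\lceil p\rceil!\Big(\frac4{\varepsilon^2}\Big)^p+\Big(\frac{4U^2}{\varepsilon^2}\Big)^p.\tag{3}$$
*In particular, for all $T$ and all $\delta\in(0,1)$, the bound of OC holds:*
$$R_T\le\min_{0<\varepsilon<1}\left(\varepsilon T_\varepsilon+\frac{8(U^2+1)}{\varepsilon}\ln\Big(\frac{5N_T}\delta\Big)L_T+2\lceil p\rceil!\Big(\frac8{\varepsilon^2}\Big)^p+e\Big(\frac{4(U^2+\varepsilon)}{\varepsilon^2}\Big)^p\right).\tag{4}$$

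If $N_T=0$, then $L_T=0$ and the second term of (4) is read as zero.

*Proof.* Every query up to time $T$ has $r_t>T^{-\kappa}$, so (2) gives $N_T\le T^\kappa L_T$.

For every $b>0$ and every $t$,
$$|\Delta_t|\,\{\Delta_t^2\le r_tb\}\le\varepsilon\{|\Delta_t|<\varepsilon\}+Z_t\frac{r_tb}{\varepsilon}+(1-Z_t)\big\{t\le(b/\varepsilon^2)^p\big\}.\tag{5}$$
Only the case $\varepsilon^2\le\Delta_t^2\le r_tb$ needs checking. If $Z_t=1$, then $|\Delta_t|\le\Delta_t^2/\varepsilon\le r_tb/\varepsilon$. If $Z_t=0$, then $\varepsilon^2\le t^{-\kappa}b$, so the last indicator equals $1\ge|\Delta_t|$.

Put $b=W$ in (5), sum over $t$, and take expectations. By (1), Lemma 1 and (2),
$$R_T\le\mathbb E\sum_{t=1}^T|\Delta_t|\,\{\Delta_t^2\le r_tW\}\le\varepsilon T_\varepsilon+\frac{\mathbb E[W]}{\varepsilon}L_T+\frac{\mathbb E[W^p]}{\varepsilon^{2p}}.\tag{6}$$
We have $\mathbb E[W]=U^2+3$. Since $W\le4\max(U^2,1,\xi)$ and $\mathbb E[\xi^p]=\Gamma(p+1)\le\lceil p\rceil!$, we also have $\mathbb E[W^p]\le4^p\big(U^{2p}+2\lceil p\rceil!\big)$. This proves (3), and (4) follows term by term. □

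This completes the proof of the main theorem. The rest of the section discusses the result.

**The role of $\delta$.** OC state (4) with probability $1-\delta$. The regret $R_T$, as they and we define it, is not random, and Theorem 1 shows that (4) always holds. The parameter $\delta$ enters their proof because it treats queried rounds pathwise and the other rounds in expectation. Part (a) below recovers that statement. Parts (b) and (c) describe what happens when every round is treated pathwise.

**Proposition 1.** *Let $b_k=U^2+1+2\ln\big(k(k+1)/\delta\big)$.*

*(a) With probability at least $1-\delta$, for all $T$, the sum $\sum_{t\le T}\big(Z_t\rho_t+(1-Z_t)\mathbb E\rho_t\big)$ is at most the right side of (4).*

*(b) With probability at least $1-\delta$, for all $T$ and $\varepsilon>0$,*
$$\sum_{t\le T}\rho_t\le\varepsilon T_\varepsilon+b_TL_T/\varepsilon+(b_T/\varepsilon^2)^p.$$

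*(c) For $0<\kappa<1$, the right side of (4) is not in general a bound on $\sum_{t\le T}\rho_t$ with probability $1-\delta$.*

*Proof.* By Lemma 1, if $\Delta_t^2>r_tb_k$ then $\mathbb P(E_t)\le\mathbb P(W>b_k)=\delta/(k(k+1))$. These numbers sum to $\delta$ over $k\ge1$.

(a) Take $k=N_t$ on queried rounds. With probability at least $1-\delta$, every queried round on which $E_t$ occurs has $\Delta_t^2\le r_tb_{N_t}$. Apply (5) with $b=b_{N_T}$ on queried rounds, and in expectation with $b=W$ on the others. Sum as in (6), and use $b_k\le8(U^2+1)\ln(5k/\delta)$.

(b) Take $k=t$ on all rounds, and sum (5) with $b=b_T$.

(c) Let $d=1$, $x_t=1$ and $u=1/2$. The first query occurs at the least integer $t_0>2^p$. Also $L_T\le\ln(1+T)$, so $N_T\le T^\kappa\ln(1+T)$. With probability $4^{-N_T}$, all labels queried up to time $T$ equal $-1$, and then $\sum_{t\le T}\rho_t\ge(T-t_0)/2$. For $\delta=4^{-N_T}/2$, the choice $\varepsilon=1/2$ shows that the right side of (4) is $O(T^\kappa\ln^2T)$. For large $T$ it is therefore exceeded with probability at least $2\delta$. □

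**Low noise.** The rate that OC state under the condition of Tsybakov (2004) also follows from the first inequality in (6). Suppose the instances are bounded and i.i.d. in $\mathbb R^d$, so that $L_T=O(\ln T)$, and that $\mathbb P(|\Delta_t|<s)\le cs^\gamma$ for all $s>0$. Apply that inequality given the instances, with $W$ independent of them, and then average.

By (5), the queried rounds contribute $O(T\varepsilon^{1+\gamma}+\varepsilon^{-1}\ln T)$. On the other rounds $r_t\le t^{-\kappa}$, so they contribute at most $c\sum_{t\le T}\mathbb E\big[(Wt^{-\kappa})^{(1+\gamma)/2}\big]$. Taking $\kappa=2/(2+\gamma)$ and $\varepsilon=T^{-1/(2+\gamma)}$ gives $R_T=O(T^{1/(2+\gamma)}\ln T)$. Up to logarithms, the average regret is thus of order $N^{-(1+\gamma)/2}$ with $N=T^\kappa$ queries.

## 4. The modified DGS algorithm

The queries of DGS-Mod depend on the labels, so Lemma 1 does not apply. In this section $x_t$ may also depend on the past. We assume only that $Y_t$ has mean $\Delta_t$ given $x_1,Y_1,\dots,x_{t-1},Y_{t-1},x_t$. As in the proof of Theorem 2 of OC, the regret is now measured pathwise, by $\sum_{t\le T}\rho_t$.

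Let $h_t=4\sum_{s<t}Z_sr_s+36\ln(t/\delta)$, and let $c_t$ be $\widehat\Delta_t$ clipped to $[-1,1]$.

> **Algorithm 2: DGS-Mod**, with parameters $\alpha>0$ and $\delta\in(0,1)$. Start from $w_1=0$. On each round $t$:
> 1. Predict using $w_t$. Query $Y_t$ if and only if $\widehat\Delta_t^2\le2\alpha q_th_t\ln t$.
> 2. If there is no query, set $w_{t+1}=w_t$.
> 3. Otherwise, set $w_t'=w_t+\frac{c_t-\widehat\Delta_t}{q_t}A_t^{-1}x_t$ (with $w_t'=w_t$ if $x_t=0$) and $w_{t+1}=A_{t+1}^{-1}(A_tw_t'+Y_tx_t)$.

The next lemma uses the potential of Dekel et al. (2010). Combining a square-loss inequality with an exponential supermartingale is a known route to confidence sets (Abbasi-Yadkori et al., 2012; Chen et al., 2026). We need Ville's inequality (Ville, 1939): a nonnegative supermartingale started at 1 ever reaches $1/\delta$ with probability at most $\delta$.

**Lemma 2.** *Let $D_t=\|w_t-u\|_{A_t}^2$, where $\|z\|_A^2=z^\top Az$, and let $g_t=c_t-\Delta_t$. With probability at least $1-\delta$, for all $T\ge0$,*
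$$D_{T+1}+\frac12\sum_{t=1}^TZ_tg_t^2\le U^2+4\sum_{t=1}^TZ_tr_t+4\ln\frac1\delta.$$

*Proof.* Let $\eta_t=Y_t-\Delta_t$. On a queried round with $x_t\neq0$, expanding the square gives
$$\|w_t'-u\|_{A_t}^2=D_t+\frac{g_t^2-(\widehat\Delta_t-\Delta_t)^2}{q_t}\le D_t,$$
because $|\Delta_t|\le1$. Since $x_t^\top w_t'=c_t$, the update reads $w_{t+1}=w_t'+(Y_t-c_t)A_{t+1}^{-1}x_t$. Hence
$$\begin{aligned}
D_{t+1}&=\|w_t'-u\|_{A_t}^2+g_t^2+2(Y_t-c_t)g_t+(Y_t-c_t)^2r_t\\
&\le D_t+2\eta_tg_t-g_t^2+4r_t.
\end{aligned}$$
The resulting inequality is trivial if $x_t=0$. Rounds without a query leave $D_t$ unchanged, and $D_1=U^2$.

By Hoeffding's lemma, $\exp\sum_{t\le T}Z_t(\eta_tg_t/2-g_t^2/8)$ is a supermartingale. So with probability at least $1-\delta$, we have $\sum_{t\le T}Z_t(2\eta_tg_t-g_t^2/2)\le4\ln(1/\delta)$ for all $T$. Summing the increments of $D_t$ proves the lemma. □

**Theorem 2.** *Let $X\ge\max_t\|x_t\|$, and define*
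$$K=\exp\Big(\frac1\alpha\Big(\frac{U^2}{24}+1\Big)\Big),\qquad H_T=U^2+(1+2\alpha\ln T)\Big(4L_T+36\ln\frac T\delta\Big).$$
*With probability at least $1-\delta$, for all $T\ge1$ and $\varepsilon>0$, DGS-Mod satisfies*
$$\sum_{t=1}^T\rho_t\le\varepsilon T_\varepsilon+\sqrt K+\frac{2U^2+8L_T+8\ln(1/\delta)}{\varepsilon},\qquad N_T\le T_\varepsilon+\frac{2(1+X^2)}{\varepsilon^2}L_TH_T.$$

*Proof.* Work on the event of Lemma 2. By the Cauchy-Schwarz inequality,
$$(\widehat\Delta_t-\Delta_t)^2\le q_tD_t\le q_t(U^2+h_t).\tag{7}$$

Rounds with $|\Delta_t|<\varepsilon$ contribute at most $\varepsilon T_\varepsilon$ to the regret. On any other queried round, $E_t$ implies $|\Delta_t|\le|g_t|$, so $\rho_t\le g_t^2/\varepsilon$. By Lemma 2 and (2), these rounds contribute at most $(2U^2+8L_T+8\ln(1/\delta))/\varepsilon$.

If $E_t$ occurs on a round without a query, then
$$2\alpha q_th_t\ln t<\widehat\Delta_t^2\le(\widehat\Delta_t-\Delta_t)^2\le q_t(U^2+h_t).$$
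For $t\ge2$ we have $h_t\ge36\ln2>24$, so this forces $t^2\le K$. That inequality also holds for $t=1$. Hence there are at most $\sqrt K$ such rounds, each costing at most 1.

Finally, on a queried round $t\le T$ with $|\Delta_t|\ge\varepsilon$, the query rule, (7) and (2) give
$$\varepsilon^2\le2\widehat\Delta_t^2+2(\widehat\Delta_t-\Delta_t)^2\le2q_tH_T\le2(1+X^2)r_tH_T,$$
where we used $q_t=(1+q_t)r_t$ and $q_t\le X^2$. Summing over these rounds and applying (2) bounds $N_T$. □

This implies Theorem 2 of OC. Their regret bound has the larger terms $1+\frac23K$ and $144\ln(T/\delta)$ in place of $\sqrt K$ and $8\ln(1/\delta)$. Their query bound is $1+T_\varepsilon+4(1+X^2)L_TH_T/\varepsilon^2$.

## 5. Conclusions

Apart from the small-margin term $\varepsilon T_\varepsilon$, the regret of BBQ is governed by two moments of $W=\|u\|^2+1+2\xi$. The first moment pays for the queried rounds, and the moment of order $1/\kappa$ pays for the rest. The factorial in the original bound is accounted for by a moment of the exponential distribution. The argument relies on queries that do not depend on the labels. For DGS-Mod, a single supermartingale takes the place of $W$.
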